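# Sharp Centerpoint Theorems for the Student Depth of s-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizera and Müller proved that every distribution on the line has a location-scale fit of Student depth at least 1/3, and a fit of depth at least 1/4 located at its median. We find the best possible replacements for both constants in every class of s-concave densities. For each $s\ge-1/2$, which covers the log-concave densities and the t densities with at least one degree of freedom, the first constant is $\sqrt2-1$. For $s>-1/2$, only uniform distributions attain it. For $-1<s<-1/2$, it is strictly increasing in $s$ and is attained by a Pareto distribution. At the median, a generalized Pareto distribution is extremal for every $s>-1$. For $s\le-1$, neither 1/3 nor 1/4 can be improved.

*Key words and phrases.* Centerpoint theorem; Cross-ratio; Location-scale depth; Log-concavity; Student median.

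## 1. Introduction

This paper determines how deep the Student median of Mizera and Müller (2004) must be when the distribution has an s-concave density. Their centerpoint theorem guarantees depth 1/3. Their numerical examples with bounded densities do considerably better, the lowest value being 0.414, for the uniform distribution. We show that this value is the exact minimum over all log-concave distributions. We also find how far log-concavity can be weakened before the bound fails, and what replaces it afterwards.

The closest precedents concern location depth. Grünbaum (1960) found the sharp lower bound on the halfspace depth of the centroid of a convex body, and Caplin and Nalebuff (1991) extended it to s-concave densities. These results do not apply here, because the Student depth is the halfspace depth of a measure carried by a circle. The results of Arutyunyan and Kosov (2018) on polynomials imply a positive bound for the fit given by the mean and standard deviation of a log-concave law. That fit is not deep enough for our purpose: for the exponential law, its depth is at most $e^{-2}$. For the related Tyler shape depth, Paindaveine and Van Bever (2019) computed the maximal depth of elliptical distributions. We know of no earlier improvement of the constants 1/3 and 1/4 under a concavity assumption.

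Section 2 fixes the notation. The main result is in Section 3, and its counterpart for the median is in Section 4. Section 5 explains the geometry behind the main result, and Section 6 gives examples and consequences. Open problems are listed in Section 7. The proofs are collected in the Appendix.

## 2. The Student depth and s-concave densities

The **Student depth** of $(\mu,\sigma)\in\mathbb R\times[0,\infty)$ with respect to a probability measure $P$ on $\mathbb R$ is

$$d(\mu,\sigma,P)=\inf_{(c_1,c_2)\ne0}P\{y:\ c_1(y-\mu)+c_2((y-\mu)^2-\sigma^2)\ge0\}.\tag{1}$$

By Theorem 3 of Mizera and Müller (2004), it is the infimum of the masses of the closed Poincaré halfspaces containing $(\mu,\sigma)$. These halfspaces are bounded by vertical halflines or by semicircles $\sigma^2=(\mu-x)(y-\mu)$. In the Klein disk, $P$ lives on the boundary circle and the halfspaces become **caps**, the convex hulls of closed arcs. The deepest fit is the **Student median**. We study

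$$D(P)=\sup_{\mu,\sigma}d(\mu,\sigma,P),\qquad M(P)=\sup_\sigma d(\operatorname{med}P,\sigma,P).$$

Theorems 4(iv) and 6 of the same paper state that $D(P)\ge1/3$ and $M(P)\ge1/4$ for every $P$.

DEFINITION 1. A distribution is **s-concave** if it has a density $f$ that is positive on an open interval and zero elsewhere, and $f^s/s$ is concave on that interval. For $s=0$, we read $f^s/s$ as $\log f$.

Thus $s$ always refers to the density. These classes, studied by Borell (1975), grow as $s$ decreases. The class $s=-1/2$, used in density estimation by Koenker and Mizera (2010), contains the t distributions with $\nu\ge1$ degrees of freedom.

For $s>-1$, it is convenient to use the parameter

$$k=-\frac{s}{1+s}\in(-1,\infty).$$

The values $s=0$ and $s=-1/2$ correspond to $k=0$ and $k=1$. Let $Q$ be the quantile function and put $J=(f\circ Q)^{1+s}$. Since $J'=(1+s)(f^s/s)'\circ Q$ almost everywhere, s-concavity is equivalent to

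$$Q'=J^{-k-1},\qquad J\text{ positive and concave on }(0,1).\tag{2}$$

This description is well known; see Bobkov (2007). We write $\mathcal Q_k$ for the set of functions $Q$ satisfying (2). It is closed under the reflection $Q(u)\mapsto-Q(1-u)$.

The choice $J(u)=1-u$ gives the **generalized Pareto distribution** $G_k$, with quantile function $((1-u)^{-k}-1)/k$. The distribution $G_0$ is exponential.

## 3. The depth of the Student median

DEFINITION 2. For $k>0$, let $\delta_k$ be the largest $\delta\in[1/3,1/2]$ such that, for all $t\in[1-2\delta,\delta]$,

$$t^k\big((1-\delta)^k-\delta^k\big)\big(1-(t+\delta)^k\big)\ \ge\ \big(\delta^k-t^k\big)\big((t+\delta)^k-(1-\delta)^k\big).\tag{3}$$

THEOREM 1. *The function $k\mapsto\delta_k$ is continuous and strictly decreasing, with values in $(1/3,1/2)$. Moreover, $\delta_1=\sqrt2-1$, and $\delta_k\to1/3$ as $k\to\infty$.*

Numerically, $\delta_2\approx0.400$ and $\delta_5\approx0.372$. The following is the main result.

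THEOREM 2. *Let $c(s)$ be the infimum of $D(P)$ over all s-concave distributions on $\mathbb R$.*

(i) *If $s\ge-1/2$, then $c(s)=\sqrt2-1$. The uniform distributions attain this value, and for $s>-1/2$ no other s-concave distribution does.*

(ii) *If $-1<s\le-1/2$, then $c(s)=\delta_k$ with $k=-s/(1+s)$. This value is attained by $G_k$.*

(iii) *If $s\le-1$, then $c(s)=1/3$.*

There are thus two thresholds, and both are exact by Theorem 1. The constant starts to fall at $s=-1/2$, and it reaches the distribution-free value at $s=-1$.

Part (i) differs from the situation in Grünbaum's inequality. There the constant varies with the concavity exponent, and the extremal log-concave law is exponential. Here the constant is the same on a whole halfline of exponents, and the extremal law is uniform.

## 4. The depth at the ordinary median

When the location is fixed at the median, the exponential distribution is again the extremal log-concave law.

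THEOREM 3. *If $s>-1$, then the minimum of $M(P)$ over all s-concave distributions on $\mathbb R$ is $M(G_k)$, with $k=-s/(1+s)$. For $s=0$, it is the unique root $\delta\in(0,1/2)$ of*

$$\log2\,\log\frac1{2\delta}=\max_{0\le x\le2\delta}\ \log(1+x)\,\log\frac1{1+x-2\delta}.\tag{4}$$

*If $s\le-1$, then the infimum is $1/4$.*

The root of (4) is approximately 0.390. The proofs show that $D(G_k)\to1/3$ and $M(G_k)\to1/4$ as $k\to\infty$. These distributions have decreasing densities on a halfline, so unimodality alone improves neither constant.

## 5. The geometry of three halfspaces

By Helly's theorem, a small maximal depth is always witnessed by three caps covering the Klein disk. Such caps are described by their six endpoints.

DEFINITION 3. Let $1/3<\delta<1/2$. A **hexagon of level** $\delta$ is a sequence $0<u_1<\dots<u_6<1$ of one of two types:

$$\begin{aligned}\text{type A:}&\quad u_4-u_1=u_6-u_3=1-\delta,&u_5-u_2&=\delta;\\ \text{type B:}&\quad u_4-u_1=u_6-u_3=\delta,&u_5-u_2&=1-\delta.\end{aligned}$$

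For real numbers $x_1<\dots<x_6$, put $L_i=x_{i+1}-x_i$, $L=x_6-x_1$, and

$$R(x)=\frac{L_1L_3L_5}{L_2L_4L}.$$

We write $R_Q(u)$ for $R(x)$ when $x_i=Q(u_i)$. The equation $R=1$ is the classical Ceva condition for the main diagonals of an inscribed hexagon to be concurrent. The ratio $R$ is unchanged by reflection, and by the map $x\mapsto-1/x$ on positive numbers.

THEOREM 4. *Let $P$ have a density that is positive on an open interval and zero elsewhere, and let $1/3<\delta<1/2$.*

(i) *If $D(P)<\delta$, then there is a hexagon of level $\delta$ that is either of type A with $R_Q\le1$, or of type B with $R_Q\ge1$.*

(ii) *If a hexagon of level $\delta$ and type A has $R_Q\le1$, then $D(P)\le\delta$.*

For $1-2\delta<t<\delta$, inequality (3) says that $R_Q\ge1$ for $Q(u)=u^k$ and

$$u=(0,\ t,\ \delta,\ 1-\delta,\ t+\delta,\ 1),\tag{5}$$

which is a limit of hexagons of type A. To prove Theorem 2, we show that for $k\ge1$ this one-parameter family controls all hexagons and all members of $\mathcal Q_k$.

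For type A and monotone $J$, we use the principle that the sign of the Schwarzian derivative decides whether a map expands or contracts cross-ratios. It is familiar from one-dimensional dynamics; see de Melo and van Strien (1993). A variational argument then shows that nonmonotone $J$ need not be considered. For type B, we combine the convex ordering of van Zwet (1964) with Jensen's inequality.

## 6. Examples and statistical consequences

Figures 7 and 8 of Mizera and Müller (2004) report maximal depths for eighteen distributions. Twelve are $(-1/2)$-concave, and these are exactly the twelve with a reported value of at least 0.414.

The maximal depth is invariant under Möbius transformations of the data, by their Theorem 5. Hence Theorem 2 extends to all Möbius images of s-concave distributions. In particular, for $k\ge1$ the Beta$(1,1/k)$ distribution is a Möbius image of $G_k$, so its maximal depth is $\delta_k$. This agrees with their value 0.372 for Beta(1, 0.2). It also suggests that their panel labeled Beta(1, 0.05), with value 0.399, shows Beta(1, 0.5).

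They observed empirically that the location of the Student median stays near the ordinary median. Theorem 2 gives a quantitative statement of this kind. Taking $c_1=0$ or $c_2=0$ in (1), we see that the Student median $(\mu,\sigma)$ of an s-concave distribution satisfies

$$c(s)\le P\{y\le\mu\}\le1-c(s),\qquad c(s)\le P\{|y-\mu|\le\sigma\}\le1-c(s).$$

For $s\ge-1/2$, both probabilities lie between 0.414 and 0.586.

The bound also carries over to samples, because the sets in (1) are intervals or complements of intervals. Let $P_n$ be the empirical measure of $n$ independent observations from an s-concave distribution. The inequality of Massart (1990) for the empirical distribution function gives

$$\Pr\{D(P_n)<c(s)-2\varepsilon\}\le2e^{-2n\varepsilon^2},\qquad\varepsilon>0.$$

The maximal sample depth therefore yields a conservative finite-sample test of the hypothesis that some Möbius transformation makes the distribution s-concave.

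## 7. Conclusion and open problems

Theorems 2 and 3 give the optimal forms of the two depth guarantees for every concavity exponent. We have not classified all the extremal distributions, except in Theorem 2 for $s>-1/2$. It would also be interesting to know the largest value of $D(P)$ over log-concave distributions. Finally, our arguments rely on the projective structure of the Student depth, and they do not cover the location-scale depths derived from the logistic or Laplace likelihood.

## Appendix

Throughout, $\eta=1-2\delta$. For a hexagon, $m_i=u_{i+1}-u_i$ for $1\le i\le5$, and $m_0=u_1+1-u_6$.

PROOF OF THEOREM 4. Given $x_1<\dots<x_6$, define

$$H_{ij}(\mu,\sigma)=\sigma^2-(\mu-x_i)(x_j-\mu).$$

The Poincaré lines $H_{14}=0$ and $H_{36}=0$ cross at a point $z$. Translate so that $x_3=0$. At $z$ we then have $\mu^2+\sigma^2=x_6\mu$ and $\mu=(L_1+L_2)L_3/(L-L_3)$. Consequently,

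$$H_{25}(z)=(L_2+L_5)\mu-L_2(L_3+L_4)=\frac{L_1L_3L_5-L_2L_4L}{L-L_3}.\tag{6}$$

In the Klein disk, the sector $\{H_{14}\le0,\ H_{36}\le0\}$ is the convex hull of $z$ and the arc $[x_3,x_4]$. That arc lies in the cap $\{H_{25}\le0\}$. Hence

$$R(x)\le1\iff\{H_{14}\le0,\ H_{36}\le0\}\subset\{H_{25}\le0\}.\tag{7}$$

For a hexagon of type A and $x_i=Q(u_i)$, the three caps $\{H_{14}\ge0\}$, $\{H_{36}\ge0\}$ and $\{H_{25}\le0\}$ have mass $\delta$. By (7), they cover the disk if and only if $R_Q\le1$. This proves (ii).

Now suppose that $D(P)<\delta$. As $P$ has no atoms, every point of the closed Klein disk lies in an open halfplane of mass less than $\delta$. The complements of these halfplanes in the disk are compact and convex, so by Helly's theorem three of the halfplanes cover the disk.

The distribution function maps the boundary circle onto $\mathbb R/\mathbb Z$ and carries $P$ to Lebesgue measure. In this coordinate, enlarge the three arcs to length exactly $\delta$, choosing their six endpoints distinct and nonzero. The enlarged caps still cover the disk.

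Since $\delta<1/2$, no two of the arcs cover the circle, and no point belongs to all three. The six cells between the endpoints are therefore covered once and twice alternately. Each arc consists of one singly covered cell and its two neighbors.

If the cell containing 0 is covered twice, the endpoints form a hexagon of type A, and $R_Q\le1$ as shown above. Otherwise they form a hexagon of type B, with caps $\{H_{14}\le0\}$, $\{H_{36}\le0\}$ and $\{H_{25}\ge0\}$. The point $z$ is a limit of points outside the first two caps, so it belongs to the third. By (6), $R_Q\ge1$. □

LEMMA 1. *Let $\varphi$ have a positive derivative on an open interval, and suppose that $g=(\varphi')^{-1/2}$ is concave. For $x<y$, put*

$$K(x,y)=\frac{\varphi'(x)\varphi'(y)}{(\varphi(y)-\varphi(x))^2}-\frac1{(y-x)^2}.$$

*Then $K(x,y)\ge0$, with equality only if $g$ is affine on $[x,y]$. For $x_1<\dots<x_6$ in the interval,*

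$$R(\varphi(x_1),\dots,\varphi(x_6))\ \ge\ R(x)\exp\int_{x_1}^{x_4}\!\!\int_{x_5}^{x_6}K(x,y)\,dy\,dx.$$

PROOF. Let $\ell$ be the affine function agreeing with $g$ at $x$ and $y$. Then

$$\varphi(y)-\varphi(x)=\int_x^yg^{-2}\le\int_x^y\ell^{-2}=\frac{y-x}{g(x)g(y)},$$

which gives the assertions about $K$.

For $a<b<c<e$, consider the cross-ratio

$$C(a,b,c,e)=\frac{(c-a)(e-b)}{(c-b)(e-a)}=\exp\int_a^b\!\!\int_c^e\frac{dy\,dx}{(y-x)^2}.$$

Applying $\varphi$ to the four points multiplies $C$ by $\exp\int_a^b\int_c^eK\ge1$. It therefore multiplies $C-1$ by at least the same factor. The lemma follows from the identity

$$R(x)=\big(C(x_1,x_2,x_3,x_4)-1\big)\big(C(x_1,x_4,x_5,x_6)-1\big).\qquad\square$$

PROOF OF THEOREM 1. At $\delta=1/3$, inequality (3) is strict. At $\delta=1/2$, it fails. By continuity, $\delta_k$ exists and lies in $(1/3,1/2)$.

Lowering $\delta$ shrinks the range of $t$, strictly increases the left side of (3), and decreases the right side. Thus (3) is strict on the whole range when $\delta<\delta_k$, and fails somewhere when $\delta>\delta_k$. Both properties persist under small changes of $k$, which proves continuity.

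Let $k<k'$. For $\varphi(y)=y^{k/k'}$, the function $(\varphi')^{-1/2}$ is strictly concave on $(0,\infty)$. Lemma 1, with $x_1\downarrow0$, shows that the ratio $R$ of (5) is strictly larger for $u^k$ than for $u^{k'}$. So at $\delta=\delta_{k'}$, inequality (3) with exponent $k$ is strict for $\eta<t<\delta$. It is also strict at the two endpoints, where its right side vanishes. By compactness, $\delta_k>\delta_{k'}$.

For $k=1$, the difference of the two sides of (3) is $\delta\eta-2\delta t(1-\delta-t)$. Its minimum, at $t=(1-\delta)/2$, equals $\delta(1-2\delta-\delta^2)/2$. Hence $\delta_1=\sqrt2-1$.

Finally, fix $\delta\in(1/3,1/2)$ and $t\in(\eta,\delta)$. The right side of (3) divided by the left side is at least

$$\Big(\big(\tfrac\delta t\big)^k-1\Big)\Big(\big(\tfrac{t+\delta}{1-\delta}\big)^k-1\Big),$$

which tends to infinity with $k$. Thus $\delta_k\to1/3$. □

The next three lemmas concern hexagons of type A. For these,

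$$m_1=m_4+\eta,\quad m_5=m_2+\eta,\quad m_3=m_0+\eta,\quad m_0+m_2+m_4=3\delta-1.\tag{8}$$

LEMMA 2. *Let $k\ge1$ and $Q(u)=u^k$. Then $R_Q>1$ for every hexagon of type A and level $\delta\le\delta_k$.*

PROOF. Put $x_i=u_i^k$ and $t=u_2$, and note that $\eta<t<\delta$. Let $z_0=(\mu,\sigma)$ be the crossing point of the semicircles over $[0,(1-\delta)^k]$ and $[\delta^k,1]$. Formula (6) applied to the $k$-th powers of (5), together with (3), gives $H_{25}(z_0)\ge0$.

The function

$$\pi(\beta)=(\mu-\beta^k)\big((\beta+1-\delta)^k-\mu\big)$$

is positive on $[0,\delta]$ and equals $\sigma^2$ at both ends. At an interior critical point, the logarithmic derivatives of its two factors are $-\lambda$ and $\lambda$ for some $\lambda>0$. At such a point,

$$(\log\pi)''=-2\lambda^2-\lambda(k-1)\Big(\frac1\beta-\frac1{\beta+1-\delta}\Big)<0.$$

So $\pi$ has no interior minimum, and $\pi>\sigma^2$ on $(0,\delta)$.

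Taking $\beta=u_1$ and $\beta=u_3$ gives $H_{14}(z_0)<0$ and $H_{36}(z_0)<0$. A small increase of $\sigma$ preserves these two inequalities and makes $H_{25}$ positive. By (7), $R_Q>1$. □

LEMMA 3. *Let $k\ge1$, and let $Q$ satisfy (2) with monotone $J$. Then $R_Q>1$ for every hexagon of type A and level $\delta\le\delta_k$.*

PROOF. Reflection preserves the type, the level and $R$, so we may assume that $J$ is nondecreasing. It is then an infimum of functions $\alpha+\beta u$ with $\alpha,\beta\ge0$.

Write $Q(u)=\varphi(y)$ with $y=u^k$, and put $r=2/(k+1)\in(0,1]$. Up to a constant factor, $(\varphi')^{-1/2}$ equals $J^{(k+1)/2}u^{(k-1)/2}$. This is an infimum of functions of the form

$$\Big(\alpha\big(y^{(k-1)/(2k)}\big)^r+\beta y^r\Big)^{1/r}.$$

Each of them is concave in $y$. Indeed, $y^{(k-1)/(2k)}$ is concave, and $(v,w)\mapsto(\alpha v^r+\beta w^r)^{1/r}$ is concave and nondecreasing on the positive quadrant. Lemmas 1 and 2 complete the proof. □

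LEMMA 4. *Let $k\ge1$, and fix a hexagon of type A and level $\delta\le\sqrt2-1$. The minimum of $R_Q$ over $\mathcal Q_k$ is attained with a monotone $J$.*

PROOF. Multiplying $J$ by a constant does not change $R_Q$. Under the normalization $J(1/2)=1$, we have $2\min(u,1-u)\le J(u)\le2$, and the admissible functions form a compact set for locally uniform convergence. So a minimizer $J$ exists.

*Reduction to two affine pieces.* Let $\ell$ be the affine function agreeing with $J$ at $u_2,u_3$, and let $\tilde\ell$ agree with $J$ at $u_4,u_5$. The function $\min(\ell,\tilde\ell)$ is positive and concave on $(0,1)$. It is at most $J$ on $[u_2,u_3]\cup[u_4,u_5]$ and at least $J$ elsewhere. Since $R$ increases in $L_1,L_3,L_5$ and decreases in $L_2,L_4$, this function is also a minimizer. We may thus take $J=\min(\ell,\tilde\ell)$.

Suppose that $J$ is not monotone. Then $\ell$ is strictly increasing, $\tilde\ell$ is strictly decreasing, and they cross at some $u^*\in[u_3,u_4]$. Renormalize so that $J(u^*)=1$. We derive a contradiction from two variations.

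*First variation.* Let $\theta$ and $\theta_3$ be the fractions of the intervals $[Q(u_1),Q(u_6)]$ and $[Q(u_3),Q(u_4)]$, respectively, that lie to the left of $Q(u^*)$. For every $c>0$, the derivative $Q'=\max(\ell^{-k-1},c\,\tilde\ell^{-k-1})$ is admissible. At $c=1$,

$$\frac{d}{dc}\log R_Q=(1-\theta_3)+1-1-(1-\theta)=\theta-\theta_3.$$

Thus $\theta_3=\theta\in(0,1)$. In particular, $u_3<u^*<u_4$.

*Second variation.* To the left of $u^*$, replace $\ell$ by $\ell^{1-\varepsilon}$, with $\varepsilon>0$ small. This preserves concavity. It multiplies $Q'$ there by $e^{-\varepsilon(k+1)\tau}$, where $\tau=-\log\ell\ge0$. Let $E[v,w]$ be the mean of $\tau$ on $[v,w]$ with respect to $dQ$. The derivative of $\log R_Q$ at $\varepsilon=0$ must be nonnegative. Since $\theta_3=\theta$, this says that

$$E[u_1,u_2]-E[u_2,u_3]\le\theta\big(E[u_1,u^*]-E[u_3,u^*]\big).\tag{9}$$

In the coordinate $\tau$, the measure $dQ$ is proportional to $e^{k\tau}d\tau$. On a $\tau$-interval of length $x$, the mean of $\tau$ is therefore the upper endpoint minus

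$$h(x)=\frac1k-\frac{x}{e^{kx}-1}.$$

The function $h$ is concave and strictly increasing, with $h(0)=0$ and $h'(0)=1/2$.

Let $p,q,r$ be the $\tau$-lengths of $[u_1,u_2]$, $[u_2,u_3]$ and $[u_3,u^*]$, and let $w=p+q+r$. Then (9) reads $X\le\theta Y$, where

$$X=p-h(p)+h(q),\qquad Y=p+q-h(w)+h(r),\qquad0<Y<p+q.$$

If $q\le p$, then $X\ge p-(p-q)/2>Y/2$, and so $\theta>1/2$.

For arbitrary $p,q,r$, splitting $h(p)$ in the proportions $p:q:r$ gives

$$h(p)\le\frac pw h(w)+\frac qw h(w)+\frac rw\cdot\frac p2\le\frac pw\Big(h(w)+\frac r2\Big)+h(q).$$

Since $h(r)\le r/2$, we obtain $X\ge(p/w)(w-h(w)-r/2)\ge(p/w)Y$. Hence $\theta\ge p/w$.

The function $|d\tau/du|$ is decreasing in $u$. Therefore $p/w\ge m_1/(u^*-u_1)$, and $m_2\le m_1$ implies $q\le p$. Adding the same argument to the right of $u^*$, we have proved

$$\theta\ge\frac{m_1}{u^*-u_1},\qquad1-\theta\ge\frac{m_5}{u_6-u^*},\tag{10}$$

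$$m_2\le m_1\ \Rightarrow\ \theta>\tfrac12,\qquad m_4\le m_5\ \Rightarrow\ \theta<\tfrac12.\tag{11}$$

*The contradiction.* By (11), either $m_2>m_1$ or $m_4>m_5$. By (8), both $m_1$ and $m_5$ exceed $\eta$, and one of them then exceeds $2\eta$. By (10) and the Cauchy–Schwarz inequality,

$$(\sqrt{m_1}+\sqrt{m_5})^2\le u_6-u_1=m_1+m_5+\delta.$$

Thus $\delta\ge2\sqrt{m_1m_5}>2\sqrt2\,(1-2\delta)$. This forces $\delta>0.42$, contrary to $\delta\le\sqrt2-1$. □

The next lemma is a comparison in the convex order.

LEMMA 5. *For $k>-1$ and $0<u<v<w<1$, the ratio $(Q(w)-Q(v))/(Q(v)-Q(u))$ is maximized over $\mathcal Q_k$ by the quantile function of $G_k$.*

PROOF. Since $J$ is positive and concave, $J(u)/(1-u)$ is nondecreasing. Hence the ratio of $Q'(u)$ to $(1-u)^{-k-1}$ is nonincreasing. Bound this ratio by its value at $v$, from below on $[u,v]$ and from above on $[v,w]$, and integrate. □

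LEMMA 6. *Let $k>0$ and $Q\in\mathcal Q_k$. Then $R_Q<1$ for every hexagon of type B and level $\delta<\delta_k$.*

PROOF. Put $a=u_1$, $b=1-u_6$ and $t=a+b$. The equations defining type B give

$$t=\eta+m_3,\qquad m_1+m_5=\delta-t,\qquad m_2+m_3=\delta-m_1.$$

In particular, $\eta<t<\delta$. Define

$$T_1=\frac{L_4}{L_4+L_5}\cdot\frac{L_2+L_3}{L_3},\qquad T_2=\frac{L_2}{L_1+L_2}\cdot\frac{L_3+L_4}{L_3}.$$

Direct expansion shows that

$$T_1+T_2-1=\frac{L_2L_4L-L_1L_3L_5}{L_3(L_1+L_2)(L_4+L_5)},$$

so we must prove that $T_1+T_2>1$.

Let $\psi(x)=1-(1+x)^{-k}$, and set

$$V(x)=\frac{(t+x)^{-k}-(1-\delta)^{-k}}{t^{-k}-(1-\delta)^{-k}},\qquad S=\frac{(1-\delta)^{-k}-1}{(1-\delta)^{-k}-(t+\delta)^{-k}}=\frac{\psi(\delta/(1-\delta))}{\psi(m_3/(1-\delta))}.$$

The function $V$ is convex and decreasing on $[0,\infty)$. Also, $V(\delta)<0$, because $t+\delta>1-\delta$.

As $\delta<\delta_k$, inequality (3) is strict. Dividing it by $(t\delta(1-\delta)(t+\delta))^k$ gives

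$$\big(\delta^{-k}-(1-\delta)^{-k}\big)\big((t+\delta)^{-k}-1\big)>\big(t^{-k}-\delta^{-k}\big)\big((1-\delta)^{-k}-(t+\delta)^{-k}\big).$$

Since $t+m_1+m_5=\delta$, this is equivalent to

$$S\,V(m_1+m_5)>1.\tag{12}$$

We now bound the two factors of $T_1$. Put $\rho=b/t$ and $v=1-u_4=1-\delta-a$. Then $v/(1-\delta)\ge1-a/t=\rho$. By Lemma 5,

$$\frac{L_4}{L_4+L_5}\ge\frac{(b+m_5)^{-k}-v^{-k}}{b^{-k}-v^{-k}}=\frac{(t+m_5/\rho)^{-k}-(v/\rho)^{-k}}{t^{-k}-(v/\rho)^{-k}}\ge V(m_5/\rho).$$

The last step holds because the fraction is increasing in the quantity $v/\rho$, which is at least $1-\delta$.

The function $\psi$ is increasing and concave with $\psi(0)=0$. Thus $\min(1,\lambda)\psi(x)\le\psi(\lambda x)\le\max(1,\lambda)\psi(x)$ for $\lambda,x>0$. Using Lemma 5 again, we obtain

$$\frac{L_2+L_3}{L_3}\ge\frac{\psi((\delta-m_1)/v)}{\psi(m_3/v)}\ge S\min\Big(\frac v{1-\delta},\,1-\frac{m_1}\delta\Big).$$

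Put $\rho_1=\min(b/t,\,1-m_1/\delta)$ and $\rho_2=\min(a/t,\,1-m_5/\delta)$. Since $V$ is decreasing, the two bounds and their reflections yield

$$T_1\ge S\rho_1V(m_5/\rho_1),\qquad T_2\ge S\rho_2V(m_1/\rho_2).$$

(If a right side is negative, the inequality is trivial.)

Suppose that $\rho_1=b/t$ and $\rho_2=a/t$. Then $\rho_1+\rho_2=1$, and the convexity of $V$ together with (12) gives $T_1+T_2>1$.

Suppose instead that $\rho_1=1-m_1/\delta$. Then convexity gives

$$V(m_1+m_5)\le\rho_1V(m_5/\rho_1)+\frac{m_1}\delta V(\delta)\le\rho_1V(m_5/\rho_1),$$

so $T_1>1$ by (12). In the same way, $\rho_2=1-m_5/\delta$ implies $T_2>1$. As both $T_1$ and $T_2$ are positive, the proof is complete. □

PROOF OF THEOREM 2. *Lower bounds.* Let $k\ge1$, $Q\in\mathcal Q_k$ and $1/3<\delta<\delta_k$. By Theorem 1, $\delta<\sqrt2-1$. Lemmas 3 and 4 show that $R_Q>1$ for all hexagons of level $\delta$ and type A. Lemma 6 shows that $R_Q<1$ for all those of type B. By Theorem 4(i), $D(P)\ge\delta$, and hence $D(P)\ge\delta_k$.

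This is the lower bound in (ii). The case $k=1$ gives the lower bound in (i), because the classes are nested.

*Sharpness.* Let $\delta_k<\delta<1/2$. Then (3) fails for some $t\in(\eta,\delta)$. For $Q(u)=u^k$, any hexagon of level $\delta$ and type A sufficiently close to (5) has $R_Q<1$. The same holds for $Q(u)=-u^{-k}$, which is the quantile function of an affine image of $G_k$. By Theorem 4(ii), both distributions have maximal depth at most $\delta_k$. This proves (ii). Since $Q(u)=u$ is uniform, it also proves attainment in (i).

For $s\le-1$, the class contains every $G_k$. So (iii) follows from $\delta_k\to1/3$ and the general bound $D(P)\ge1/3$.

*Equality for $s>-1/2$.* Suppose that $D(P)=\delta_1$. Choose $k\in(0,1)$ with $Q\in\mathcal Q_k$. For every $\delta\in(\delta_1,\delta_k)$, Theorem 4(i) and Lemma 6 provide a hexagon $u$ of level $\delta$ and type A with $R_Q(u)\le1$. Since $Q$ also belongs to $\mathcal Q_1$, Lemma 1 applies to $\varphi=Q$. With (8), it gives

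$$\Big(1+\frac\eta{m_2}\Big)\Big(1+\frac\eta{m_4}\Big)\frac{\eta+m_0}{1-m_0}\ \exp\int_{u_1}^{u_4}\!\!\int_{u_5}^{u_6}K\ \le1.\tag{13}$$

Let $\delta\downarrow\delta_1$ along a sequence for which the hexagons converge. By (13), $m_2$ and $m_4$ stay away from zero. By Fatou's lemma, (13) holds for the limit as well.

If $m_0=0$ in the limit, the factor in front of the exponential is at least 1, by (3) with exponent 1. If $m_0>0$, it is strictly larger than 1, because replacing $(m_0,m_2)$ by $(0,m_0+m_2)$ strictly decreases it. Hence $m_0=0$, and $K$ vanishes on $(0,u_4)\times(u_5,1)$.

By Lemma 1, $(Q')^{-1/2}=\alpha+\beta u$ on $(0,1)$. Then $J=(\alpha+\beta u)^{2/(k+1)}$, with an exponent larger than 1. This function is concave only if $\beta=0$, so $P$ is uniform. □

PROOF OF THEOREM 3. Let $\mu=Q(1/2)$ and $0<\delta<1/2$. By Theorem 9 of Mizera and Müller (2004), some $\sigma$ satisfies $d(\mu,\sigma,P)\ge\delta$ if and only if

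$$\frac{\mu-Q(\alpha)}{\mu-Q(\beta)}\cdot\frac{Q(\alpha+1-\delta)-\mu}{Q(\beta+\delta)-\mu}\ge1\tag{14}$$

for all $\alpha\in(0,\delta)$ and $\beta\in(1/2-\delta,1/2)$.

If $[\beta,\beta+\delta]\subset[\alpha,\alpha+1-\delta]$, then (14) is trivial. Otherwise the shorter interval protrudes at exactly one end. If it protrudes on the right, then

$$\alpha<\beta<\tfrac12<\alpha+1-\delta<\beta+\delta.\tag{15}$$

By Lemma 5, each factor in (14) is then minimized over $\mathcal Q_k$ by $G_k$. Protrusion on the left reduces to this case by reflection. Thus, if $G_k$ satisfies (14) for the pairs (15), every member of $\mathcal Q_k$ satisfies (14) for all pairs. It follows that $M(P)\ge M(G_k)$.

For $G_0$, put $x=1-2\beta\in(0,2\delta)$. Then (14) becomes

$$\log(2-2\alpha)\,\log\frac1{2\delta-2\alpha}\ \ge\ \log(1+x)\,\log\frac1{1+x-2\delta}.\tag{16}$$

The left side of (4) decreases in $\delta$ from infinity to zero, and the right side is positive and increasing, so the root is unique. Taking $\delta=0.4$ and $x=0.3$ shows that the root is below 0.4. Letting $\alpha\downarrow0$ in (16) shows that $M(G_0)$ is at most the root.

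Conversely, let $\delta$ be the root. The pairs (15) have $\alpha<2\delta-1/2<0.3$. Put $y=2\delta-2\alpha$ and $z=2-2\alpha$. The logarithmic derivative in $\alpha$ of the left side of (16) is

$$\frac2{-y\log y}-\frac2{z\log z}.$$

It is positive in this range, because $-y\log y\le1/e<1.4\log1.4<z\log z$. So (4) implies (16) for the pairs (15), and $M(G_0)$ equals the root.

Finally, for any $\delta\in(1/4,1/2)$ there is a pair satisfying (15). For this pair and $P=G_k$, the first factor in (14) tends to 1 and the second to 0 as $k\to\infty$. Together with the general bound $M(P)\ge1/4$, this gives $M(G_k)\to1/4$, and proves the assertion for $s\le-1$. □
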